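\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,bm,a4wide}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\PDS}{\mathrm{PDS}(k)}
\newcommand{\eps}{\varepsilon}
\newcommand{\bbeta}{\bm\beta}
\newcommand{\btheta}{\bm\theta}
\newcommand{\bgamma}{\bm\gamma}
\newcommand{\bxi}{\bm\xi}
\newcommand{\bzeta}{\bm\zeta}
\newcommand{\bSigma}{\bm\Sigma}
\newcommand{\bGamma}{\bm\Gamma}
\newcommand{\bDelta}{\bm\Delta}
\newcommand{\ba}{\mathbf a}
\newcommand{\bb}{\mathbf b}
\newcommand{\be}{\mathbf e}
\newcommand{\bg}{\mathbf g}
\newcommand{\bv}{\mathbf v}
\newcommand{\bw}{\mathbf w}
\newcommand{\bx}{\mathbf x}
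\newcommand{\by}{\mathbf y}
\newcommand{\bz}{\mathbf z}
\newcommand{\bA}{\mathbf A}
\newcommand{\bI}{\mathbf I}
\newcommand{\bL}{\mathbf L}
\newcommand{\bM}{\mathbf M}
\newcommand{\bN}{\mathbf N}
\newcommand{\bQ}{\mathbf Q}
\newcommand{\bV}{\mathbf V}
\newcommand{\bW}{\mathbf W}
\newcommand{\bX}{\mathbf X}
\newcommand{\bZ}{\mathbf Z}

\begin{document}

\title{Dimension-free Normal Approximation of MM-estimators for Linear Models with Structured Covariance Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
MM-estimators with auxiliary scale for a linearly structured covariance are known to be asymptotically normal
at elliptical distributions, provided that the dimension $k$ of the response is fixed, second moments are finite,
and the estimators are consistent.
We prove a finite-sample version of this theorem in which $k$ does not appear.
Let $n$ be the number of subjects, $p$ the number of parameters and $h$ the maximal leverage.
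For unimodal elliptical errors, without moment conditions, every MM-estimator started from an S-estimator
has error of order $\sqrt{p/n}$ once $n$ exceeds a constant multiple of $p$.
For smooth loss functions and scale mixtures of normals, all contrasts of the regression parameters and the variance components
satisfy a Berry--Esseen bound of order $(p+\log(1/h))\sqrt h$.
The constants do not depend on $k$, on the covariance structure, or on the conditioning of the true covariance,
so $k$ may be arbitrarily much larger than $n$.
We also give a bound on the breakdown point that is free of $k$.
Examples show that $n$ must be at least of order $p$ in general,
and that the condition $p^2h\to0$ for asymptotic normality cannot be relaxed to $p^2h=O(1)$.
\end{abstract}

\section{Introduction}
\label{sec:intro}
In a study with repeated measurements, each of $n$ subjects provides a vector of $k$ responses.
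A linear model with a structured covariance describes the mean of this vector by $q$ regression parameters
and its dispersion by $l$ covariance parameters. Linear mixed effects models are the leading case.
The number $p=q+l$ of parameters need not grow with $k$, and a few dozen subjects may well be measured hundreds of times each.
One would then like to know whether the accuracy of an estimator is governed by $p$ or by $k$.

High breakdown methods for such models go back to the regression S-estimators of Rousseeuw and Yohai~\cite{RY}.
These were carried over to location and scatter by Davies~\cite{D87} and Lopuha\"a~\cite{L89},
to mixed models by Copt and Victoria-Feser~\cite{CV}, and to general covariance structures by Lopuha\"a \emph{et al}~\cite{LGR}.
The MM-estimators of Yohai~\cite{Y} add a second minimization that raises the efficiency.
Multivariate versions are found in Tatsuoka and Tyler~\cite{TT}, Salibi\'an-Barrera \emph{et al}~\cite{SVW},
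Copt and Heritier~\cite{CH}, and Kudraszow and Maronna~\cite{KM}.
The work closest to ours is Lopuha\"a~\cite{L25}.
Its Theorem~8 and Corollary~5 give the limiting normal distribution of the MM-estimators of regression, shape and variance components,
for a linear covariance structure and elliptical errors.
In that paper $k$, $q$ and $l$ are fixed, the observations have finite second moments,
and consistency is a hypothesis of the limit theorem.
Its results on existence and breakdown require $n>k$.

Results in growing dimension concern other models or other estimators.
For a univariate response with many regressors, Mammen~\cite{M} treats M-estimators,
Davies~\cite{D90} treats S-estimators, and Smucler~\cite{S} treats S- and MM-estimators.
For Tyler's estimator of an unstructured shape matrix, Franks and Moitra~\cite{FM} and Lau and Ramachandran~\cite{LR}
give finite-sample bounds, which necessarily need $n\geq k$.
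Structured variants of that estimator are studied by Soloveychik and Wiesel~\cite{SW}.
Zwiernik \emph{et al}~\cite{ZUR} analyze the Gaussian likelihood of a linear covariance model when $n$ is a large multiple of $k$.
Lyu and Welsh~\cite{LW} let the cluster size grow in the nested error model.
They obtain the limit theory of likelihood estimators, and mention robust estimators as a topic for further study.
We are not aware of a distribution theory for S- or MM-estimators in which $k$ grows.

Here we develop such a theory for the estimators of~\cite{L25}, without modifying them.
Our main result, Theorem~\ref{th:normal}, is a linear expansion together with a Berry--Esseen bound,
both uniform in $k$ and over all linear covariance structures.
There is not even a logarithmic dependence on $k$.
The number of parameters may grow, the errors need no moments,
and consistency is proved for every local minimum that the definition admits.
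In return we require a unimodal error density.
A unimodality condition is also what identifies the limit of the estimators in Theorem~3 of~\cite{L25}.

The main difficulty is global.
The loss is bounded, so the criterion is not convex, and in the natural metric its curvature is only of order $1/k$.
A uniform law of large numbers is too crude to locate its minimum.
We therefore write the error distribution as a mixture of uniform distributions on balls,
and compare volumes of balls and ellipsoids.
Comparisons of this kind underlie the uniqueness results in~\cite{D87,TT}.
We make them quantitative, with constants free of $k$, and combine them with nets on shells of the parameter space,
in the manner of Le Cam~\cite{LC} and Birg\'e~\cite{B}.

Sections~\ref{sec:model} and~\ref{sec:def} introduce the model and the estimators.
Existence and the breakdown point are the subject of Section~\ref{sec:existence},
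the rate of convergence that of Section~\ref{sec:consistency},
and the normal approximation that of Section~\ref{sec:normal}.
Section~\ref{sec:application} specializes to normal and Student errors.
The proofs follow the references, in Section~\ref{sec:supp}.

\section{Balanced linear models with structured covariances}
\label{sec:model}
The observations are $(\by_1,\bX_1),\ldots,(\by_n,\bX_n)$, with
\begin{equation}
\label{eq:model}
\by_i=\bX_i\bbeta^*+\bSigma^{1/2}\bz_i,\qquad \bSigma=\bV(\btheta^*).
\end{equation}
The $k\times q$ matrices $\bX_i$ are non-random; a random design is handled by conditioning.
The errors $\bz_i$ are independent copies of a vector $\bz$ with density $m(\|\bz\|^2)$ on $\R^k$, where $m$ is non-increasing.
We write $\PDS$ for the positive definite symmetric $k\times k$ matrices, $|\bA|$ for the determinant,
and $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a $k\times k$ matrix.
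The following condition is in force throughout.
\begin{itemize}
\item[(V1)]
$\bV(\btheta)=\sum_{j=1}^l\theta_j\bL_j$, with linearly independent symmetric matrices $\bL_j$.
The set $\mathcal V=\{\bV(\btheta):\btheta\in\Theta\}$ is a relatively closed subset of $\PDS$
and is stable under multiplication by positive scalars.
\end{itemize}

\begin{example}
\label{ex:LME}
A linear mixed effects model with independent variance components has
$\bV(\btheta)=\theta_1\bI+\sum_{j=2}^l\theta_j\bZ_j\bZ_j^T$, with $\theta_1>0$ and $\theta_2,\ldots,\theta_l\geq0$.
The random intercept model $\bV(\btheta)=\theta_1\bI+\theta_2\mathbf 1\mathbf 1^T$ has $l=2$ for every $k\geq2$.
\end{example}

\begin{example}
One may take for $\mathcal V$ all positive definite matrices in a given linear space.
This covers multivariate regression and the location-scatter model, where $l=k(k+1)/2$.
It also covers stationary errors whose autocovariances vanish from lag $l$ onwards.
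\end{example}

The level sets of the density of $\bz$ are balls.
Hence there is a random variable $R>0$ such that, given $R$, the vector $\bz$ is uniform on the ball of radius $\sqrt k R$ around the origin
(Khintchine's representation).
We put $r=\|\bz\|/\sqrt k$ and $\bzeta=\bz/r$.
Then $\bzeta$ is uniform on the sphere of radius $\sqrt k$ and independent of $(R,r)$.
The same quantities for $\bz_i$ are denoted by $R_i$, $r_i$ and $\bzeta_i$.

\section{Definitions}
\label{sec:def}
Fix $0<b_0<1$ and two loss functions with the following properties.
\begin{itemize}
\item[(R1)]
For $j=0,1$, $\rho_j$ is even, $\rho_j(0)=0$, and $\rho_j$ is strictly increasing on $[0,c_j]$ and equal to~$1$ on $[c_j,\infty)$.
Moreover, $\rho_1\leq\rho_0$.
\item[(R2)]
$\rho_0$ and $\rho_1$ are twice continuously differentiable.
\end{itemize}
The standard choice is the biweight $\rho_j(a)=1-(1-a^2/c_j^2)_+^3$ with $c_0\leq c_1$. Let
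\[
d_i^2(\bbeta,\bV)=\frac1k(\by_i-\bX_i\bbeta)^T\bV^{-1}(\by_i-\bX_i\bbeta),
\qquad
H_j(\bbeta,\bV)=\frac1n\sum_{i=1}^n\rho_j(d_i(\bbeta,\bV)).
\]
\begin{itemize}
\item[] STAGE 1.
Take initial estimators $(\bbeta_{0,n},\btheta_{0,n})\in\R^q\times\Theta$ and put
$\bGamma_{0,n}=\bV(\btheta_{0,n})/|\bV(\btheta_{0,n})|^{1/k}$.
\item[] STAGE 2.
Let $\sigma_n$ solve $H_0(\bbeta_{0,n},\sigma^2\bGamma_{0,n})=b_0$.
\item[] STAGE 3.
Let $(\bbeta_{1,n},\bgamma_n)$ be a local minimum of $H_1(\bbeta,\sigma_n^2\bV(\bgamma))$ over $\bbeta\in\R^q$ and
$\bgamma\in\Theta$ with $|\bV(\bgamma)|=1$, with value at most $H_1(\bbeta_{0,n},\sigma_n^2\bGamma_{0,n})$.
Put $\btheta_{1,n}=\sigma_n^2\bgamma_n$.
\end{itemize}
Any such pair $(\bbeta_{1,n},\btheta_{1,n})$ is called an MM-estimator.
This is the definition in~\cite{L25}, with loss functions $\rho_j(\cdot/\sqrt k)$.
Our default initial estimator is an S-estimator, that is, a minimizer of $|\bV(\btheta)|$ subject to $H_0(\bbeta,\bV(\btheta))\leq b_0$.
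The constraint is active at a minimizer, so in that case $\sigma_n=|\bV(\btheta_{0,n})|^{1/(2k)}$.

The distribution of the errors in~\eqref{eq:model} determines $\bSigma$ only up to a positive factor.
We fix this factor by
\begin{equation}
\label{eq:normalization}
\E\rho_0(r)=b_0,
\end{equation}
which means $c_\sigma=1$ in the notation of~\cite{L25}.

Estimation errors are measured in coordinates adapted to $\bSigma$.
Let $\mathcal L_0$ be the space of matrices with trace zero in the span of the $\bSigma^{-1/2}\bL_j\bSigma^{-1/2}$.
It has dimension $l-1$. Each pair $(\bbeta,\btheta)$ can be written uniquely as
\[
\bbeta=\bbeta^*+\bb,\qquad
\bSigma^{-1/2}\bV(\btheta)\bSigma^{-1/2}=\nu(\bI+\bDelta),\qquad \nu>0,\quad\bDelta\in\mathcal L_0.
\]
Thus $\bDelta$ is the error in shape and $\nu$ the relative scale. For $\bxi=(\bb,\bDelta)$ put
\[
\bx_i(\bb)=\bSigma^{-1/2}\bX_i\bb,\quad
\bM=\frac1n\sum_{i=1}^n\bX_i^T\bSigma^{-1}\bX_i,\quad
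\|\bb\|_M^2=\bb^T\bM\bb,\quad
\|\bxi\|^2=\|\bb\|_M^2+\|\bDelta\|^2.
\]
We write $\bxi_{0,n}$ for the coordinates of the initial estimator,
and $\bxi_{1,n}=(\bb_n,\bDelta_n)$ and $\nu_n$ for those of the MM-estimator.

\section{Existence and the breakdown point}
\label{sec:existence}
The breakdown point is the smallest fraction of the pairs $(\by_i,\bX_i)$ whose replacement by arbitrary pairs
can make the estimator fail to exist, or can move $(\bbeta_{1,n},\bV(\btheta_{1,n}))$ out of every compact subset of $\R^q\times\PDS$.
Recall that $p=q+l$, and let
\[
\kappa^*=\max\Big(p-1,\ \max_{\bb\neq\mathbf 0}\#\{i:\bX_i\bb=\mathbf 0\}\Big).
\]
If all $\bX_i$ have rank $q$, then $\kappa^*=p-1$.

\begin{theorem}
\label{th:existence}
Suppose that (R1) and (V1) hold and that $n(1-b_0)>\kappa^*$.
Then, with probability one, S-estimators exist, MM-estimators started from them exist, and both have breakdown point at least
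\[
\frac1n\min\big(\lceil nb_0\rceil,\ \lceil n-nb_0\rceil-\kappa^*\big).
\]
\end{theorem}

Corollary~1 and Theorem~4 in~\cite{L25} have the same form,
with $\kappa^*$ replaced by the largest number of observations on a hyperplane.
That number is at least $\min(n,k)$.
It can give the better bound when the covariance is unstructured, but it gives nothing when $k\geq n$.
In the random intercept model with design matrices of rank $q$, we have $\kappa^*=q+1$ for all $k$.
Our proof counts dimensions, in the spirit of work on the existence of Gaussian likelihood estimators, such as Uhler~\cite{U}.
The threshold in Theorem~\ref{th:existence} is nearly attained.

\begin{proposition}
\label{prop:nonexistence}
For each $p\geq4$ there is a model satisfying (V1), with $\kappa^*=p-1$,
in which almost surely no S-estimator exists if $n(1-b_0)<p-2$.
\end{proposition}

\section{Consistency}
\label{sec:consistency}
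We need two non-degeneracy conditions, which involve a number $0<\eta<1$.
\begin{itemize}
\item[$(\mathrm E_\eta)$]
$\Pr\big(\rho_0'(R)\geq\eta\text{ and }\rho_1'(R)\geq\eta\big)\geq\eta$.
\item[$(\mathrm X_\eta)$]
$\bM$ is non-singular, and for every $\bb$ at least $(b_0+\eta)n$ indices satisfy $\|\bx_i(\bb)\|\geq\eta\|\bb\|_M$.
\end{itemize}
The first is a quantitative form of the requirement in Davies~\cite{D87} that the density decreases at some point where the loss increases.
It places no restriction on the tails.
In Section~\ref{sec:application} we verify it, with one $\eta$ for all $k$, for any fixed scale mixture of normals.
The second is a fixed-design counterpart of the condition on the carriers in Yohai~\cite{Y}.
It holds with $\eta=1-b_0$ when the subjects share one design matrix of rank $q$.

From here on, $c$ and $C$ denote positive finite constants that \emph{depend only on $\rho_0,\rho_1,b_0$ and $\eta$}.
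Their values may change from one occurrence to the next.

\begin{theorem}
\label{th:rate}
Suppose that (R1), (R2), (V1), $(\mathrm E_\eta)$ and $(\mathrm X_\eta)$ hold.
Let $t\geq1$ and $n\geq C(p+t)$, and put $\eps=\sqrt{(p+t)/n}$.
Then the following holds with probability at least $1-Ce^{-t}$.
\begin{itemize}
\item[(i)] S-estimators exist, and each of them satisfies $\|\bxi_{0,n}\|\leq C\eps$.
\item[(ii)] If the initial estimator is an S-estimator, or any estimator with $\|\bxi_{0,n}\|\leq\eps$,
then MM-estimators exist, and each of them satisfies
\[
\|\bbeta_{1,n}-\bbeta^*\|_M+\|\bDelta_n\|+|\nu_n-1|\leq C\eps.
\]
\end{itemize}
\end{theorem}

So $p/n\to0$ suffices for consistency, whatever the behavior of $k$.
For $k=1$ this is the growth condition of Smucler~\cite{S}.
Note that $\|\bDelta_n\|$ is the unnormalized Frobenius norm of a $k\times k$ matrix.

\section{Asymptotic normality}
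\label{sec:normal}

\subsection{Arbitrary dimension}
A normal limit requires that $\btheta^*$ stays away from the boundary of $\Theta$.
\begin{itemize}
\item[$(\mathrm{V2}_\eta)$]
$\bSigma^{1/2}(\bI+\bDelta)\bSigma^{1/2}\in\mathcal V$ for all $\bDelta\in\mathcal L_0$ with $\|\bDelta\|<\eta$.
\end{itemize}
This is automatic if $\mathcal V$ consists of all positive definite matrices in a linear space.
The quality of the approximation depends on the maximal leverage and on the modulus of continuity of $\rho_1''$,
\[
h=\max_i\sup_{\bb\neq\mathbf 0}\frac{\|\bx_i(\bb)\|^2}{n\|\bb\|_M^2}\in[1/n,1],
\qquad
\varpi(\delta)=\sup_{|a-a'|\leq\delta}|\rho_1''(a)-\rho_1''(a')|.
\]
For a common design matrix, $h=1/n$. For the biweight, $\varpi(\delta)\leq C\delta$. Define
\begin{gather*}
\alpha_1=\E\Big[\Big(1-\frac1k\Big)\frac{\rho_1'(r)}{r}+\frac{\rho_1''(r)}{k}\Big],\quad
\gamma_1=\frac{\E[r^2\rho_1''(r)+(k+1)r\rho_1'(r)]}{k+2},\quad
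\gamma_0=\E[r\rho_0'(r)],\\
\lambda=\frac{\E\rho_1'(r)^2}{\alpha_1^2},\quad
\sigma_1=\frac{k\,\E[r^2\rho_1'(r)^2]}{(k+2)\gamma_1^2},\quad
\sigma_3=\frac{4\tau^2}{\gamma_0^2},\quad
\mu_3=\frac{\E|\rho_0(r)-b_0|^3}{\tau^3},
\end{gather*}
where $\tau^2$ is the variance of $\rho_0(r)$.
Let $\bQ$ be the $l\times l$ matrix with entries $\tr(\bSigma^{-1}\bL_i\bSigma^{-1}\bL_j)$, and let
\begin{equation}
\label{eq:Omega}
\bm\Omega=
\begin{pmatrix}
\lambda\bM^{-1}&\mathbf 0\\
\mathbf 0&2\sigma_1\big(\bQ^{-1}-k^{-1}\btheta^*\btheta^{*T}\big)+\sigma_3\btheta^*\btheta^{*T}
\end{pmatrix}.
\end{equation}
Finally, with $\Pi$ the orthogonal projection onto $\mathcal L_0$, put
\begin{gather*}
\bar\bb=\frac{\bM^{-1}}{n\alpha_1}\sum_{i=1}^n\rho_1'(r_i)\bX_i^T\bSigma^{-1/2}\bzeta_i,\qquad
\bar\bDelta=\frac1{n\gamma_1}\sum_{i=1}^nr_i\rho_1'(r_i)\Pi(\bzeta_i\bzeta_i^T),\\
\bar\nu=\frac{2}{n\gamma_0}\sum_{i=1}^n(\rho_0(r_i)-b_0).
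\end{gather*}

\begin{theorem}
\label{th:normal}
Suppose that (R1), (R2), (V1), $(\mathrm{V2}_\eta)$, $(\mathrm E_\eta)$ and $(\mathrm X_\eta)$ hold.
\begin{itemize}
\item[(i)]
Let $t\geq1$, $\eps=\sqrt{(p+t)/n}$ and $\delta=\sqrt{h(p+t)}$, and suppose that $\delta\leq c$.
With probability at least $1-Ce^{-t}$, every MM-estimator in Theorem~\ref{th:rate}(ii) satisfies
\[
\|\bb_n-\bar\bb\|_M+\|\bDelta_n-\bar\bDelta\|\leq C\eps\,\varpi(\delta),
\qquad
|\nu_n-1-\bar\nu|\leq C\big(\eps|\bar\nu|+\eps^2/k\big).
\]
\item[(ii)]
Let $(\bbeta_{1,n},\btheta_{1,n})$ be any measurable choice of MM-estimator started from an S-estimator,
defined arbitrarily where none exists. Let $p_h=p+\log(1/h)$.
Then, for all non-zero $\ba=(\ba_1,\ba_2)\in\R^q\times\R^l$ and all $x\in\R$,
\[
\left|\Pr\left(\frac{\ba_1^T(\bbeta_{1,n}-\bbeta^*)+\ba_2^T(\btheta_{1,n}-\btheta^*)}{\sqrt{\ba^T\bm\Omega\ba/n}}\leq x\right)-\Phi(x)\right|
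\leq C\Big\{\sqrt{p_h}\,\varpi\big(\sqrt{hp_h}\big)+\frac{\mu_3}{\sqrt n}\Big\},
\]
where $\Phi$ is the standard normal distribution function.
The term with $\mu_3$ can be omitted if $\ba_2^T\btheta^*=0$.
\end{itemize}
\end{theorem}

If $\rho_1''$ is Lipschitz, the bound in (ii) is $C\{(p+\log(1/h))\sqrt h+\mu_3/\sqrt n\}$.
The second term is the usual Lyapunov ratio for the average $\bar\nu$.
The factor $1/k$ in (i) is essential.
At the normal distribution $\bar\nu$ is of order $(nk)^{-1/2}$, so a remainder of order $\eps^2$ would dominate it when $k\gg n$.

For a common design matrix and bounded $\mu_3$, all contrasts are thus asymptotically normal when $p^2/n\to0$.
Over the class of models considered here, this growth condition is the best possible.

\begin{proposition}
\label{prop:sharp}
Take biweight loss functions, $\bX_i=\bI$, $\bV(\theta)=\theta\bI$ and $\theta^*=1$,
and let $\bz$ be uniform on the ball for which~\eqref{eq:normalization} holds.
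Let $k=\lceil a\sqrt n\rceil$ with $a>0$ fixed, so that $p^2h\to a^2$.
For large $n$ the conditions of Theorem~\ref{th:normal} hold with a fixed $\eta$, and $\mu_3$ is bounded.
Nevertheless, MM-estimators started from an S-estimator satisfy $\liminf_n\Pr(\theta_{1,n}\leq\theta^*)>1/2$.
\end{proposition}

For particular designs or contrasts, weaker conditions may suffice; compare Mammen~\cite{M} for $k=1$.

\subsection{Fixed dimension}
For a fixed model with a random design, Theorem~\ref{th:normal} has the following consequence.

\begin{corollary}
\label{cor:fixed}
Let $k$, $q$ and $l$ be fixed. Suppose that (R1), (R2) and (V1) hold,
that $\btheta^*$ is interior to $\Theta$, and that $m$ is strictly decreasing.
Let the $\bX_i$ be independent copies of $\bX$, independent of the errors,
with $\E\|\bX\|^2<\infty$ and $\Pr(\bX\bb=\mathbf 0)<1-b_0$ for all $\bb\neq\mathbf 0$.
Start from an S-estimator, or from any $\sqrt n$-consistent estimator of $\bbeta^*$ and $\bSigma/|\bSigma|^{1/k}$.
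Then $\sqrt n(\bbeta_{1,n}-\bbeta^*,\btheta_{1,n}-\btheta^*)$ is asymptotically normal with mean zero and covariance~\eqref{eq:Omega},
with $\bM$ replaced by $\E[\bX^T\bSigma^{-1}\bX]$.
\end{corollary}

The limit distribution of $\bgamma_n$ follows by the delta method.
These are the limits in Theorem~8 and Corollary~5 of~\cite{L25}.
We obtain them without assuming consistency of the MM-estimator, a finite second moment of $\by$,
or bounded variation of $\rho_1'(a)/a$.
In particular, the corollary covers the multivariate Cauchy distribution.
Efficiencies at that distribution are computed in Section~10 of~\cite{L25}, although the moment condition of the limit theorem fails there.

\section{Application}
\label{sec:application}
Let $\bz=a_kw\bg$, where $\bg$ is standard normal in $\R^k$,
the variable $w>0$ is independent of $\bg$ and has a distribution that does not depend on $k$,
and the constant $a_k$ is determined by~\eqref{eq:normalization}.
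This includes the Student distribution with any fixed number of degrees of freedom.
The case $w=1$ is the normal model, with covariance $a_k^2\bV(\btheta^*)$.

\begin{corollary}
\label{cor:mixture}
Take biweight loss functions and errors as above.
\begin{itemize}
\item[(i)]
Condition $(\mathrm E_\eta)$ holds with $\eta$ independent of $k$, and $\sup_k\mu_3<\infty$.
Consequently, along any sequence of models satisfying (V1), $(\mathrm{V2}_\eta)$ and $(\mathrm X_\eta)$ with a fixed $\eta$,
the bound in Theorem~\ref{th:normal}(ii) is $O((p+\log(1/h))\sqrt h)$.
\item[(ii)]
In the normal model, let $\mathcal I$ be the Fisher information for $(\bbeta,\btheta)$ divided by $n$.
Then $\ba^T\bm\Omega\ba/\ba^T\mathcal I^{-1}\ba\to1$ as $k\to\infty$,
uniformly in $\ba\neq\mathbf 0$, the design and the covariance structure.
\end{itemize}
\end{corollary}

As an illustration, consider the normal random intercept model of Example~\ref{ex:LME},
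with a common design matrix of rank $q$ and with $b_0=1/2$.
The matrix $\bSigma$ has eigenvalues $\theta_1^*$ and $\theta_1^*+k\theta_2^*$,
so $(\mathrm{V2}_\eta)$ holds once $1+k\theta_2^*/\theta_1^*\geq(1+\eta)/(1-\eta)$.
Let $n$ and $k$ tend to infinity at arbitrary relative rates, with $q^2/n\to0$.
Then every contrast of fixed effects and variance components is asymptotically normal with the Cram\'er--Rao variance,
while the breakdown point is at least $1/2-(q+1)/n$.

It is well known that the efficiency of the biweight tends to one if first $n\to\infty$ and then $k\to\infty$; see Rocke~\cite{R}.
What is new is that the order of the limits is irrelevant.
As Rocke points out, high efficiency in high dimension comes with sensitivity to moderate outliers.
Our results do not bound the bias under contamination, and we have not tried to make the constants numerically useful.

\section{Supplemental Material}
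\label{sec:supp}

\subsection{Proofs for Section~\ref{sec:existence}}

\begin{proof}[Proof of Theorem~\ref{th:existence}]
We claim that almost surely, for every index set $J$ with $N=\#J>\kappa^*$ and every $K<\infty$, the set
\[
\mathcal K(J,K)=\{(\bbeta,\bV)\in\R^q\times\mathcal V:\ |\bV|\leq K,\ d_i(\bbeta,\bV)\leq c_1\text{ for all }i\in J\}
\]
is compact.
For $j\leq k$, let $\mathcal Z_j\subset\R^{Nk}$ be the set of $(\by_i)_{i\in J}$ for which there are $\bbeta$ and a positive definite $\bV$
of trace one in the span of $\bL_1,\ldots,\bL_l$, such that the $j$-th coordinate of $\bV^{-1}(\by_i-\bX_i\bbeta)$ vanishes for all $i\in J$.
The pair $(\bbeta,\bV)$ ranges over a set of dimension $p-1$ and confines each $\by_i$ to a hyperplane.
So $\mathcal Z_j$ is a projection of a semialgebraic set of dimension $p-1+N(k-1)<Nk$.
Projections and closures of semialgebraic sets are semialgebraic and of no larger dimension~\cite[Sections~2.2 and~2.8]{BCR}.
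Hence, almost surely, the data lie in the closure of no $\mathcal Z_j$.

Suppose that the smallest eigenvalue of $\bV$ tends to zero along a sequence in $\mathcal K(J,K)$.
Along a subsequence, $(\bV^{-1})_{jj}\to\infty$ for some $j$.
If $\bw$ is the $j$-th column of $\bV^{-1}$, the Cauchy--Schwarz inequality gives, for $i\in J$,
\[
\frac{|\bw^T(\by_i-\bX_i\bbeta)|}{\|\bw\|}\leq\frac{c_1\sqrt{k(\bV^{-1})_{jj}}}{(\bV^{-1})_{jj}}\to0.
\]
This puts the data in the closure of $\mathcal Z_j$, a contradiction.
So the eigenvalues of $\bV$ are bounded away from zero on $\mathcal K(J,K)$, and they are bounded above because $|\bV|\leq K$.
Then $\bX_i\bbeta$ is bounded for $i\in J$. These $\bX_i$ have no common null vector, so $\bbeta$ is bounded.
The claim follows from (V1).

Now replace $j\geq0$ observations, with $j<nb_0$ and $j<\lceil n-nb_0\rceil-\kappa^*$.
For a large number $a$ that depends only on the original data, $H_0(\mathbf 0,a\bSigma)\leq b_0$. Put $K=|a\bSigma|$.
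If $H_1(\bbeta,\bV)\leq b_0$, then at least $\lceil n-nb_0\rceil$ points have $d_i<c_1$, and more than $\kappa^*$ of them are original.
Thus $\{H_1\leq b_0,\ |\bV|\leq K\}$ lies in the compact set $\bigcup_J\mathcal K(J,K)$, which depends only on the original data.
Since $H_1\leq H_0$, this set contains all pairs that are feasible for the S-estimator and have $|\bV|\leq K$,
and all pairs that satisfy the inequality in Stage~3.
By continuity both minima are attained, and neither estimator breaks down.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:nonexistence}]
Let $k=p-2$, $q=1$ and $\bX_i=(1,0,\ldots,0)^T$.
Let $\mathcal V$ consist of the positive definite matrices whose lower right $(k-1)\times(k-1)$ block is a multiple of the identity,
so that $l=k+1$. Write $\by_i=(y_{i1},\bw_i)$.
Almost surely there are $\beta$ and $\ba$ with $y_{i1}=\beta+\ba^T\bw_i$ for all $i\leq\min(n,k)$. For
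\[
\bV=\begin{pmatrix}\epsilon+K\|\ba\|^2&K\ba^T\\K\ba&K\bI\end{pmatrix}
\]
these points have $kd_i^2=\|\bw_i\|^2/K$.
Since $\min(n,k)>n(1-b_0)$, for some large $K$ we have $H_0(\beta,\bV)\leq b_0$ for all $\epsilon>0$.
But $|\bV|=\epsilon K^{k-1}\to0$ as $\epsilon\downarrow0$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:consistency}}
We assume the conditions of Theorem~\ref{th:rate}. In particular, $\eps$ is smaller than a constant of our choice.
The symbol $\rho$ stands for either loss function.
Let $\Xi$ be the convex set of all $\bxi=(\bb,\bDelta)\in\R^q\times\mathcal L_0$ with $\bI+\bDelta\in\PDS$.
The model corresponds to a relatively closed subset of $\Xi$ that contains $\mathbf 0$. For $\bxi\in\Xi$ put
\[
\omega=|\bI+\bDelta|^{1/k},\qquad
\bW=\frac{\bI+\bDelta}{\omega},\qquad
d_i^2(\bxi)=\frac1k(\bz_i-\bx_i(\bb))^T\bW^{-1}(\bz_i-\bx_i(\bb)).
\]
Then $|\bW|=1$ and $d_i(\bbeta,\bV)=d_i(\bxi)/s$, where $s^2=(|\bV|/|\bSigma|)^{1/k}=\nu\omega$.
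We write $H_j(\bxi,s)$ accordingly.
Since $\bar w=\tr(\bW)/k\geq1$ and $\bDelta=(\bW-\bar w\bI)/\bar w$, we have
\begin{equation}
\label{eq:DeltaW}
\|\bDelta\|\leq\|\bW-\bar w\bI\|\leq\|\bW-\bI\|.
\end{equation}
For an even function $f$ let $\tilde f(a)=af'(a)$, and define
\[
G_f(\bxi,s)=\frac kn\sum_{i=1}^n\big\{f(d_i(\bxi)/s)-f(r_i/s)\big\},\qquad
\Psi_f=\nabla_{\bxi}G_f.
\]
The gradient refers to the inner product that belongs to $\|\bxi\|$.
Thus $H_j(\bxi,s)=H_j(\mathbf 0,s)+G_{\rho_j}(\bxi,s)/k$ and $\partial G_f/\partial s=-G_{\tilde f}/s$.
By (R1) and (R2),
\begin{equation}
\label{eq:logLip}
|\rho(a)-\rho(a')|+|\tilde\rho(a)-\tilde\rho(a')|\leq C|\log(a/a')|,\qquad a,a'>0.
\end{equation}
Call a radius $R$ \emph{good} if $\min_j\rho_j'(R)\geq\eta$, and call $i$ good if $R_i$ is good.
Because $\rho''$ is bounded, a good $R$ lies in $[c,c_0]$, and $\rho'\geq\eta/2$ on $[R-c,R+c]$.
Hence, for good $R$, we have $\rho_0(R)\leq1-c$ and
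\begin{equation}
\label{eq:good}
\rho(Re^y/s)-\rho(R/s)\geq c\min(1,y),\qquad y\geq0,\quad|s-1|\leq c.
\end{equation}

We use the sub-Gaussian and sub-exponential norms $\psi_2$ and $\psi_1$,
and the following standard facts~\cite[Chapters~2 and~4]{V}.
For independent $Y_i$ with $\psi_1$-norms at most $m_i$, Bernstein's inequality bounds
$\Pr(|\sum_i(Y_i-\E Y_i)|\geq x)$ by $2\exp\{-c\min(x^2/\sum_im_i^2,\ x/\max_im_i)\}$.
If the $m_i$ bound the $\psi_2$-norms, the second term in the minimum is absent (Hoeffding's inequality).
A subset of a ball of radius $a$ in dimension at most $p$ contains an $a'$-net of at most $(1+2a/a')^p$ points.
The maximum over the unit sphere of a seminorm, or of the absolute value of a quadratic form,
is at most twice its maximum over a $1/4$-net. Finally, for symmetric $\bN$,
\begin{equation}
\label{eq:sphere}
\|\bx^T\bzeta\|_{\psi_2}\leq C\|\bx\|,\qquad
\|\bzeta^T\bN\bzeta-\tr\bN\|_{\psi_1}\leq C\|\bN\|,\qquad
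\big\|\,\|\bN\bzeta\|^2\big\|_{\psi_1}\leq C\|\bN\|^2.
\end{equation}
To see this, write $\bzeta=\sqrt k\bg/\|\bg\|$ with $\bg$ standard normal.
Then $\E[\bg\mid\bzeta]=\bzeta\,\E\|\bg\|/\sqrt k$ and $\E[\bg\bg^T\mid\bzeta]=\bzeta\bzeta^T$,
so the first two bounds follow from the Gaussian ones by Jensen's inequality.
The third follows from the second, applied to $\bN^2$.

\begin{lemma}
\label{lem:constants}
The numbers $\alpha_1,\gamma_1,\gamma_0,\lambda,\sigma_1$ and $\E\rho_0'(r)^2$ lie in $[c,C]$, and $\tau\geq c/k$.
There is a constant $a_*\in[c,c_1]$ with $\Pr(R\geq a_*)\geq b_0+c$.
\end{lemma}
\begin{proof}
Given $R$, the variable $r$ has density $kr^{k-1}/R^k$ on $[0,R]$.
Integrating $(r^{k-1}\rho_1'(r))'$ and $(r^{k+1}\rho_1'(r))'$ gives
\[
\alpha_1=\E[\rho_1'(R)/R],\qquad\gamma_1=\frac k{k+2}\E[R\rho_1'(R)].
\]
Both lie in $[c,C]$ by $(\mathrm E_\eta)$.
Next, $r=Re^{-Z/k}$ with $Z$ standard exponential and independent of $R$.
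The event that $R$ is good and $Z\leq c$ has probability at least $c$, and on it $r\geq c$ and $\rho'(r)\geq\eta/2$.
This gives the bounds on $\gamma_0$, $\lambda$, $\sigma_1$ and $\E\rho_0'(r)^2$.
On the same event, $\rho_0(r)$ decreases in $Z$ at rate at least $c/k$.
So its variance given a good $R$ is at least $c/k^2$.
Finally, if $a_*$ is smaller than all good radii, then
$b_0\leq\E\rho_0(R)\leq\rho_0(a_*)+\Pr(R\geq a_*)-c\eta$. Choose $a_*$ so that $\rho_0(a_*)\leq c\eta/2$.
\end{proof}

\begin{lemma}
\label{lem:volume}
Let $\bz$ be uniform on the centered ball of radius $\sqrt kR$, with $R$ fixed.
Let $\bx\in\R^k$, $\bW\in\PDS$ with $|\bW|=1$, and $d^2=(\bz-\bx)^T\bW^{-1}(\bz-\bx)/k$.
\begin{itemize}
\item[(i)] $\Pr(d\leq aR)\leq a^k$ for all $a>0$.
\item[(ii)] For $a\geq1$,
\[
\Pr(d\leq aR)\leq\sqrt2\,a^k\exp\Big(-\frac{\|\log\bW\|}4-\frac{\bx^T(\bI+\bW)^{-1}\bx}{4a^2R^2}\Big).
\]
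\item[(iii)] The variable $Y^\circ=\min\{1,k(\rho(d)-\rho(R))\}+k(\rho(R)-\rho(r))$ satisfies
$\|Y^\circ\|_{\psi_1}\leq C$ and $\E Y^\circ\geq0$.
If $R$ is good, then $\E Y^\circ\geq c\min(1,\|\bx\|^2+\|\bW-\bI\|^2)$.
\end{itemize}
\end{lemma}
\begin{proof}
The ellipsoid $\{d\leq aR\}$ has $a^k$ times the volume of the ball, which proves (i).

On the intersection of the ball and this ellipsoid, $(r^2+d^2)/R^2\leq1+a^2$.
As a function of $\bz$, the left side has quadratic part $\bz^T(\bI+\bW^{-1})\bz/(kR^2)$
and minimum $\mu=\bx^T(\bI+\bW)^{-1}\bx/(kR^2)$. Comparing volumes gives
\[
\Pr(d\leq aR)\leq\Big|\frac{\bI+\bW^{-1}}2\Big|^{-1/2}\Big(\frac{1+a^2-\mu}2\Big)_+^{k/2}.
\]
The last factor is at most $a^k\exp(-k\mu/(4a^2))$.
Let $e^{y_j}$ be the eigenvalues of $\bW$. As $\sum_jy_j=0$, the determinant equals $\prod_j\cosh(y_j/2)$.
The function $x\mapsto\log\cosh\sqrt x$ is concave and vanishes at zero, hence it is subadditive.
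So the determinant is at least $\cosh(\|\log\bW\|/2)\geq\frac12\exp(\|\log\bW\|/2)$. This proves (ii).

By (i), $k\log_+(R/d)$ is stochastically smaller than a standard exponential variable, and $k\log(R/r)$ is standard exponential.
With~\eqref{eq:logLip}, this bounds the $\psi_1$-norm in (iii).
Also by (i), $\min(d,R)$ is stochastically larger than $r$. Therefore
\begin{equation}
\label{eq:drift}
\E Y^\circ\geq\E\min\{1,k(\rho(d)-\rho(R))_+\}\geq0.
\end{equation}
Now let $R$ be good and put $\pi=\Pr(d>R)$.
By comparing volumes, $\Pr(R<d\leq Re^{\pi/(4k)})\leq e^{\pi/4}-1\leq\pi/2$.
So~\eqref{eq:good} and~\eqref{eq:drift} give $\E Y^\circ\geq c\pi^2$.

It remains to bound $\pi$ from below.
The ball and the ellipsoid $\{d\leq R\}$ have equal volume, so $\pi$ is the total variation distance between the uniform distributions on them.
If $\bx\neq\mathbf 0$, the half-space $\{\bz:(\bz-\bx)^T\bx\geq0\}$ has mass $1/2$ for the ellipsoid
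and $1/2-\Pr(0\leq z_1<\|\bx\|)$ for the ball, where $z_1$ is the first coordinate of $\bz$.
The density of $z_1$ is at least $(c/R)(1-z_1^2/(kR^2))^{(k-1)/2}$, which is at least $c/R$ on $[0,R/2]$.
Hence $\pi\geq c\min(1,\|\bx\|)$.

Next, by Anderson's inequality~\cite{A}, the volume of the intersection of two origin-symmetric convex sets
does not increase when one of them is translated.
So $\pi$ is at least the total variation distance between $\bv$ and $\bW^{1/2}\bv$, where $\bv$ is uniform on the unit ball.
Multiplication by an independent $\chi_{k+2}$ variable does not increase this distance,
and turns the two distributions into $N(\mathbf 0,\bI)$ and $N(\mathbf 0,\bW)$.
The total variation distance between these is at least $\min(1,\|\bW-\bI\|)/100$,
by Theorem~1.1 in Devroye \emph{et al}~\cite{DMR}; see also Barsov and Ul'yanov~\cite{BU}. This proves (iii).
\end{proof}

Let $I(\bb)=\{i:\|\bx_i(\bb)\|\geq\eta\|\bb\|_M/2\}$ and $S_n=n^{-1}\sum_i\rho_0(r_i)-b_0$.

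\begin{lemma}
\label{lem:event}
There is an event $\mathcal E$ of probability at least $1-Ce^{-t}$ on which the following holds.
\begin{itemize}
\item[(a)] Each set $I(\bb)$ contains at least $cn$ good indices, and at least $(b_0+c)n$ indices have $R_i\geq a_*$.
\item[(b)] For all $\bxi\in\R^q\times\mathcal L_0$,
\[
\frac1n\sum_i\big(|\bzeta_i^T\bDelta\bzeta_i|+|\bx_i(\bb)^T\bzeta_i|\big)+\Big(\frac1n\sum_i\|\bDelta\bzeta_i\|^2\Big)^{1/2}\leq C\|\bxi\|.
\]
\item[(c)] $\|\Psi_f(\mathbf 0,1)\|\leq C\eps$ for $f=\rho_0,\rho_1,\tilde\rho_0,\tilde\rho_1$.
\item[(d)] $|S_n|\leq\eps$ and $|n^{-1}\sum_i\tilde\rho_0(r_i)-\gamma_0|\leq C\eps$.
\end{itemize}
\end{lemma}
\begin{proof}
Part (d) and the second claim in (a) follow from Hoeffding's inequality and Lemma~\ref{lem:constants}.
Take an $\eta^2/4$-net of $\{\|\bb\|_M=1\}$.
By $(\mathrm X_\eta)$ and $(\mathrm E_\eta)$, except with probability $C^pe^{-cn}$,
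each net point $\bb'$ has at least $\eta^2n/2$ good indices with $\|\bx_i(\bb')\|\geq\eta$.
If $\|\bb-\bb'\|_M\leq\eta^2/4$, then at most $\eta^2n/4$ indices have $\|\bx_i(\bb-\bb')\|>\eta/2$. This proves (a).

Fix a unit vector $\bxi$, so that $\sum_i\|\bx_i(\bb)\|^2\leq n$. By~\eqref{eq:sphere},
\[
\E\exp\Big\{c\sum_i\big(|\bzeta_i^T\bDelta\bzeta_i|+|\bx_i(\bb)^T\bzeta_i|+\|\bDelta\bzeta_i\|^2\big)\Big\}\leq e^{Cn}.
\]
So the left side of (b) is at most $C$, except with probability $e^{-n}$.
It is a seminorm in $\bxi$, and a $1/4$-net gives (b). Finally, differentiation gives
\begin{equation}
\label{eq:score}
\langle\Psi_f(\mathbf 0,1),\bxi\rangle
=-\frac1n\sum_i\Big\{f'(r_i)\,\bx_i(\bb)^T\bzeta_i+\tfrac12r_if'(r_i)\,\bzeta_i^T\bDelta\bzeta_i\Big\}.
\end{equation}
The weights $f'(r_i)$ and $r_if'(r_i)$ are bounded and independent of $\bzeta_i$, so all terms have mean zero.
Hoeffding's inequality for the first sum, Bernstein's inequality for the second, and a $1/4$-net give (c).
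\end{proof}

Although $G_f$ carries a factor $k$, its derivatives are bounded independently of $k$.
This is where the linear structure is used. For $D\geq1$ define the convex set
\[
\Xi_D=\{\bxi\in\Xi:\ \|\bxi\|\leq e^D,\ \bI+\bDelta\geq e^{-D}\bI\},
\]
which contains the ball $\{\|\bxi\|\leq1/2\}$.
For even $f$, constant on $[c_1+1,\infty)$, put $[f]_1=\sup|f'(a)/a|$, $[f]_2=\sup|f''|$ and $[f]_3=\sup|f'''|$.
Whenever $[f]_j$ appears, $f$ is assumed to be of class $C^j$.
Note that $[f]_1\leq[f]_2\leq C[f]_3$, $[\tilde f]_1\leq2[f]_2$ and $[\tilde f]_2\leq C[f]_3$.
Let $\partial$ denote differentiation with respect to $(\bxi,s)$. Derivatives are measured in operator norm.

\begin{lemma}
\label{lem:derivatives}
Let $\bxi\in\Xi_D$ and $1/2\leq s\leq2$.
\begin{itemize}
\item[(i)] Let $F',F'',F'''$ be the derivatives of $F=kf(d_i(\bxi)/s)$ in a direction
$(\dot\bb,\dot\bDelta)\in\R^q\times\mathcal L_0$ with $\|\dot\bDelta\|\leq1$.
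With $\bx=\bx_i(\bb)$, $\dot\bx=\bx_i(\dot\bb)$ and $\bzeta=\bzeta_i$, put
\[
U=1+\|\bx\|^2+\|\dot\bx\|^2+\|\bDelta\bzeta\|^2+\|\dot\bDelta\bzeta\|^2+|\bzeta^T\dot\bDelta\bzeta|+|\dot\bx^T\bzeta|.
\]
Then $|F'|\leq e^{CD}[f]_1U$, $|F''|\leq e^{CD}[f]_2U$ and $|F'''|\leq e^{CD}[f]_3(1+\|\dot\bx\|)U$.
\item[(ii)] On $\mathcal E$,
\[
\|\Psi_f\|\leq e^{CD}[f]_1,\qquad
\|\partial\Psi_f\|\leq e^{CD}[f]_2,\qquad
\|\partial^2\Psi_f\|\leq e^{CD}\sqrt{nh}\,[f]_3.
\]
\end{itemize}
\end{lemma}
\begin{proof}
Write $\lesssim$ for an inequality up to a factor $e^{CD}$, and drop the index $i$.
We may assume that $d\leq2(c_1+1)$, since otherwise all derivatives vanish.
As $f$ is even, $f(\|\cdot\|)$ is as smooth as $f$, so by continuity we may also assume that $d>0$. Put
\[
\bA=(\bI+\bDelta)^{-1},\quad\be=\bz-\bx,\quad\bv=\bA\be,\quad B=\be^T\bA\be,\quad T=kd^2=\omega B.
\]
Then $\|\be\|^2+\|\bv\|^2+B\lesssim kd^2\lesssim k$.
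Because $\tr\dot\bDelta=0$ and $\bA=\bI-\bA\bDelta$, the first three derivatives of $k\log\omega$ are
$-\tr(\bA\bDelta\dot\bDelta)$, $-\tr((\bA\dot\bDelta)^2)$ and $2\tr((\bA\dot\bDelta)^3)$.
Hence $|\omega'|+|\omega''|+|\omega'''|\lesssim1/k$.
With $\bw=\dot\bx+\dot\bDelta\bv$ we have $\bv'=-\bA\bw$, and
\begin{equation}
\label{eq:Bderivatives}
B'=-2\dot\bx^T\bv-\bv^T\dot\bDelta\bv,\qquad
B''=2\bw^T\bA\bw,\qquad
B'''=-6\bw^T\bA\dot\bDelta\bA\bw.
\end{equation}
We claim that
\begin{equation}
\label{eq:envelope}
|\bv^T\dot\bDelta\bv|+|\dot\bx^T\bv|+\|\dot\bDelta\bv\|^2\lesssim U.
\end{equation}
If $\|\bx\|^2\geq k$, this follows from $\|\bv\|^2\lesssim\|\bx\|^2$.
Otherwise $r=\|\be+\bx\|/\sqrt k\lesssim1$.
Moreover $\bv=r\bzeta-\bA(\bx+r\bDelta\bzeta)$, where the second term has norm $\lesssim\|\bx\|+\|\bDelta\bzeta\|$.
Expanding the left side of~\eqref{eq:envelope} and applying the Cauchy--Schwarz inequality to the cross terms proves the claim.

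By the product rule, $|T'|+|T''|+|T'''|\lesssim U$.
Furthermore $|\omega'B|\lesssim d^2$, $|\dot\bx^T\bv|\lesssim\sqrt k\,d\|\dot\bx\|$ and $|\bv^T\dot\bDelta\bv|\lesssim kd^2$. Therefore
\[
|T'|/k\lesssim d(1+\|\dot\bx\|),\qquad
T'^2/k\lesssim d^2\big(1+\|\dot\bx\|^2+|\bv^T\dot\bDelta\bv|\big)\lesssim d^2U.
\]
Write $f(d/s)=g(d^2)$ and $u(a)=f'(a)/a=\int_0^1f''(ya)\,dy$.
For $s=1$ we have $g'=u/2$, $g''=u'/(4d)$ and $g'''=(du''-u')/(8d^3)$.
Also $|u'|\leq[f]_3$, $au'=f''-u$ and $au''=f'''-2u'$. It follows that, for all $s\in[1/2,2]$,
\[
|g'|\leq C[f]_1,\qquad d^2|g''|\leq C[f]_2,\qquad d|g''|+d^3|g'''|\leq C[f]_3.
\]
Part (i) is now a consequence of
\[
F'=g'T',\qquad F''=g''T'^2/k+g'T'',\qquad F'''=g'''T'^3/k^2+3g''T'T''/k+g'T'''.
\]
For a unit direction, $\|\dot\bx\|\leq\sqrt{nh}$, and the average of $U$ over $i$ is $\lesssim1$ by Lemma~\ref{lem:event}(b).
By polarization, this gives (ii) for the derivatives in $\bxi$.
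A derivative in $s$ replaces $f$ by $-\tilde f/s$, and the inequalities for $[\tilde f]_j$ complete the proof.
\end{proof}

By~\eqref{eq:logLip} and Lemma~\ref{lem:event}(d), on $\mathcal E$ and for $s\in[1/2,2]$,
\begin{equation}
\label{eq:scale}
H_0(\mathbf 0,s)=b_0+S_n-\{\gamma_0+O(\eps+|s-1|)\}(s-1).
\end{equation}
Here and below, $O(\cdot)$ hides a constant $C$. With $s_\pm=1\pm4\eps/\gamma_0$ we obtain
\begin{equation}
\label{eq:bracket}
H_0(\mathbf 0,s_-)\geq b_0+\eps,\qquad H_0(\mathbf 0,s_+)\leq b_0-\eps.
\end{equation}
The next lemma is the central step.

\begin{lemma}
\label{lem:global}
With probability at least $1-Ce^{-t}$, the event $\mathcal E$ occurs and, for all $s\in[s_-,s_+]$,
\begin{align}
|G_\rho(\bxi,s)|&\leq C(\eps^2+\|\bxi\|^2)&&\text{for }\|\bxi\|\leq1/2,\label{eq:upper}\\
G_\rho(\bxi,s)&\geq c\min(1,\|\bxi\|^2)-C\eps^2&&\text{for all }\bxi\in\Xi.\label{eq:lower}
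\end{align}
\end{lemma}
\begin{proof}
All probabilities in this proof are conditional on radii $R_1,\ldots,R_n$ that satisfy Lemma~\ref{lem:event}(a).
The resulting events are intersected with $\mathcal E$. Write $G=G_\rho$ and $\bx_i=\bx_i(\bb)$, and put
\[
\ell(\bxi)=\max(\|\log\bW\|,\ \log\|\bb\|_M).
\]
If $\ell(\bxi)\leq D$ with $D\geq1$, then $e^{-D}\bI\leq\bW\leq e^D\bI$ and $\|\bW-\bI\|\leq De^D$.
So $\bxi\in\Xi_{2D}$, by~\eqref{eq:DeltaW} and $\bI+\bDelta=\bW/\bar w$.
We shall choose a large constant $D_1$, and then a large integer constant $D_0$.
In Steps~1 and~2, $D>D_0$ is an integer and $\bxi$ is a fixed point with $D-1<\ell(\bxi)\leq D$.

\emph{Step 1: $D>D_1k$.}
We first find a set $J$ of at least $(b_0+c_*)n$ indices, with $c_*>0$ a constant, such that $\Pr(d_i\leq2c_1)\leq e^{-D/8}$ for $i\in J$.
If $\|\log\bW\|>D-1$, take $J=\{i:R_i\geq a_*\}$.
Lemma~\ref{lem:volume}(ii) bounds the probability by $\sqrt2(2c_1/a_*)^ke^{-(D-1)/4}$, which suffices when $D_1$ is large.
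Otherwise $\|\bb\|_M>e^{D-1}$, and we take $J=I(\bb)$.
As $k\leq D$ and $D$ is large, each $i\in J$ has $\|\bx_i\|\geq4c_1\sqrt k\,e^{D/2}$.
The event $d_i\leq2c_1$ implies $\|\bz_i-\bx_i\|\leq2c_1\sqrt k\,e^{D/2}\leq\|\bx_i\|/2$.
It is therefore impossible unless $\sqrt kR_i\geq\|\bx_i\|/2$.
In that case Lemma~\ref{lem:volume}(i) bounds its probability by $(2c_1/R_i)^k\leq e^{-D/2}$.

Consequently, except with probability $2^ne^{-c_*nD/16}$, at most $c_*n/2$ indices in $J$ have $d_i\leq2c_1$.
Then $n^{-1}\sum_i\rho(d_i/s)\geq b_0+c_*/2$.
On the other hand, $n^{-1}\sum_i\rho(r_i/s)\leq H_0(\mathbf 0,s)\leq b_0+C\eps$ by~\eqref{eq:scale}.
So $G(\bxi,s)\geq c_*/4$ for all $s\in[s_-,s_+]$.

\emph{Step 2: $D\leq D_1k$.}
Let $J$ be the set of good indices in $I(\bb)$, and let $a=e^{D/(16k)}\leq e^{D_1/16}$.
Either $\|\log\bW\|>D-1$, or each $i\in J$ has
\[
\frac{\bx_i^T(\bI+\bW)^{-1}\bx_i}{4a^2R_i^2}\geq\frac{\|\bx_i\|^2}{8a^2c_0^2e^D}\geq ce^D\geq\frac D4.
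\]
In both cases, Lemma~\ref{lem:volume}(ii) gives $\Pr(d_i\leq aR_i)\leq\sqrt2\,e^{D/16-(D-1)/4}\leq e^{-D/8}$ for $i\in J$.
Hence, except with probability $2^ne^{-cnD}$, at least half of the indices in $J$ have $d_i>aR_i$.
By~\eqref{eq:good} and $r_i\leq R_i$, each of them satisfies
\[
k\{\rho(d_i/s)-\rho(r_i/s)\}\geq c\min(k,D/16)\geq cD.
\]
For every other index, the left side is at least $-CZ_i$ by~\eqref{eq:logLip}, where $Z_i=k\log_+(R_i/d_i)$.
Thus $G(\bxi,s)\geq cD-Cn^{-1}\sum_iZ_i$.
Lemma~\ref{lem:volume}(i) gives $\E e^{Z_i/2}\leq2$, so that $\Pr(\sum_iZ_i\geq ynD)\leq2^ne^{-ynD/2}$ for $y>0$.
Take $y$ to be a small constant.
Then $G(\bxi,s)\geq cD$ for all $s\in[s_-,s_+]$, except with probability $2^{n+1}e^{-cnD}$.

\emph{Step 3: all $\bxi$ with $\ell(\bxi)>D_0$.}
The constants $c$ in Steps~1 and~2 do not depend on $D_0$.
By Lemma~\ref{lem:derivatives}(ii), $G(\cdot,s)$ is Lipschitz on $\Xi_{2D}$ with constant $e^{CD}$.
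So the shell $\{D-1<\ell\leq D\}$ contains a non-random net of at most $e^{CpD}$ points
that approximates $G(\cdot,s)$ to within $e^{-D}$.
For large $D_0$ and $n\geq Cp$, the total failure probability over all these nets is at most
\[
\sum_{D>D_0}e^{CpD}\,2^{n+1}e^{-cnD}\leq Ce^{-n}.
\]
Hence $G(\bxi,s)\geq c$ whenever $\ell(\bxi)>D_0$ and $s\in[s_-,s_+]$.

\emph{Step 4: $\bxi\in\Xi_{2D_0}$.}
On this convex set, Lemmas~\ref{lem:event}(c) and~\ref{lem:derivatives}(ii) give, for $s\in[s_-,s_+]$,
\begin{equation}
\label{eq:localLip}
\|\Psi_\rho(\bxi,s)\|\leq C(\eps+\|\bxi\|),\qquad|G(\bxi,s)-G(\bxi,1)|\leq C\eps\|\bxi\|.
\end{equation}
Since $G(\mathbf 0,s)=0$, this proves~\eqref{eq:upper}.

Fix $\bxi$ and put $m_i=\|\bx_i\|+\|\bDelta\|$.
If $\|\bx_i\|\leq1$, let $Y_i=k\{\rho(d_i)-\rho(r_i)\}$.
Otherwise let $Y_i=Y_i^\circ$, the variable of Lemma~\ref{lem:volume}(iii).
In both cases $Y_i^\circ\leq Y_i\leq k\{\rho(d_i)-\rho(r_i)\}$.
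Moreover $\|Y_i\|_{\psi_1}\leq C\min(1,m_i)$. In the second case this is part of Lemma~\ref{lem:volume}(iii).
In the first case $m_i\leq C$, and we integrate the bound on $F'$ in Lemma~\ref{lem:derivatives}(i)
along the segment from $\mathbf 0$ to $\bxi$, with direction $\bxi/m_i$, and apply~\eqref{eq:sphere}.
(If $m_i=0$, then $Y_i=0$.)

By Lemma~\ref{lem:volume}(iii) and~\eqref{eq:DeltaW}, $\E Y_i\geq0$ for all $i$,
and $\E Y_i\geq c\|\bxi\|^2$ for the at least $cn$ good indices in $I(\bb)$.
Since $\sum_im_i^2\leq2n\|\bxi\|^2$, Bernstein's inequality yields
\[
\Pr\big(G(\bxi,1)\leq c\|\bxi\|^2\big)\leq2e^{-cn\|\bxi\|^2}.
\]
Consider the shells $\{\bxi\in\Xi_{2D_0}:a_j\leq\|\bxi\|\leq2a_j\}$, where $a_j=2^jK\eps$, $j\geq0$, and $K\geq1$.
By~\eqref{eq:localLip}, $G(\cdot,1)$ has Lipschitz constant $Ca_j$ on the $j$-th shell.
A net whose spacing is a small constant times $a_j$ therefore suffices, and it has at most $C^p$ points.
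Hence $G(\bxi,1)\geq c\|\bxi\|^2$ on all shells, except with probability
$\sum_j2C^p\exp\{-c4^jK^2(p+t)\}$. For a large constant $K$ this is at most $Ce^{-t}$.
Enlarging $K$ if necessary, the second bound in~\eqref{eq:localLip} gives $G(\bxi,s)\geq c\|\bxi\|^2$ for $\|\bxi\|\geq K\eps$.
For $\|\bxi\|<K\eps$, inequality~\eqref{eq:lower} follows from~\eqref{eq:upper}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:rate}]
We work on the event of Lemma~\ref{lem:global}.
By~\eqref{eq:bracket} and~\eqref{eq:lower}, $H_0(\bxi,s_-)\geq b_0+\eps-C\eps^2>b_0$ for all $\bxi$.
As $H_0$ is non-increasing in $s$, each pair $(\bxi,s)$ that is feasible for the S-estimator has $s>s_-$.
By~\eqref{eq:bracket}, there is $s_*\in(s_-,s_+)$ with $H_0(\mathbf 0,s_*)=b_0$, so $(\mathbf 0,s_*)$ is feasible.
A feasible pair with $s\leq s_*$ has $H_0(\bxi,s)\leq b_0\leq H_0(\mathbf 0,s)$.
Thus $G_{\rho_0}(\bxi,s)\leq0$, and~\eqref{eq:lower} gives $\|\bxi\|\leq C\eps$.
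These pairs form a non-empty compact set. This proves (i), and shows that S-estimators have $s\in[s_-,s_+]$.

If instead $\|\bxi_{0,n}\|\leq\eps$, then~\eqref{eq:bracket} and~\eqref{eq:upper} give
$H_0(\bxi_{0,n},s_+)<b_0<H_0(\bxi_{0,n},s_-)$.
So Stage~2 has a solution, and each solution has $s\in[s_-,s_+]$.
In either case, a point that satisfies the inequality in Stage~3 has
$G_{\rho_1}(\bxi,s)\leq G_{\rho_1}(\bxi_{0,n},s)\leq C\eps^2$, and so $\|\bxi\|\leq C\eps$ by~\eqref{eq:lower}.
These points form a non-empty compact set, so a minimum exists.
Finally, $\tr\bDelta_n=0$ and $\|\bDelta_n\|\leq1/2$ imply $|\log\omega|\leq\|\bDelta_n\|^2/k$. Hence
\begin{equation}
\label{eq:nu}
\nu_n=s^2+O(\eps^2/k),
\end{equation}
which completes the proof of (ii).
\end{proof}

\subsection{Proofs for Section~\ref{sec:normal}}

\begin{proof}[Proof of Theorem~\ref{th:normal}(i)]
Since $h\geq1/n$, and $\varpi$ is subadditive and not identically zero, we have $\eps\leq\delta\leq C\varpi(\delta)$.
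We work on the event of Lemma~\ref{lem:global}, and let $s$ correspond to $\sigma_n$.
By Theorem~\ref{th:rate} and $(\mathrm{V2}_\eta)$, the local minimum $\bxi_{1,n}$ is an interior point, so $\Psi_{\rho_1}(\bxi_{1,n},s)=\mathbf 0$.

Let $f$ be the convolution of $\rho_1$ with a fixed smooth even probability density, rescaled to have support in $[-\delta,\delta]$.
Then $[\rho_1-f]_2\leq\varpi(\delta)$ and $[f]_3\leq C\varpi(\delta)/\delta$.
Apply Lemma~\ref{lem:derivatives}(ii) to $\rho_1-f$ and to $f$, and use $\sqrt{nh}\,\eps=\delta$. This gives
\begin{equation}
\label{eq:modulus}
\|\partial\Psi_{\rho_1}(\bxi,s')-\partial\Psi_{\rho_1}(\mathbf 0,1)\|\leq C\varpi(\delta)
\qquad\text{whenever }\|\bxi\|+|s'-1|\leq C\eps.
\end{equation}

We next evaluate $\partial\Psi_{\rho_1}(\mathbf 0,1)$.
The derivative in $s$ is $-\Psi_{\tilde\rho_1}(\mathbf 0,1)=O(\eps)$, by Lemma~\ref{lem:event}(c).
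The derivative in $\bxi$ is the quadratic form $n^{-1}\sum_iF_i''$, in the notation of Lemma~\ref{lem:derivatives}.
At $\bxi=\mathbf 0$ we have $\omega'=0$ and $\omega''=-\|\dot\bDelta\|^2/k$. So~\eqref{eq:Bderivatives} gives
\[
T'=-2r\dot\bx^T\bzeta-r^2\bzeta^T\dot\bDelta\bzeta,\qquad
T''=2\|\dot\bx+r\dot\bDelta\bzeta\|^2-r^2\|\dot\bDelta\|^2.
\]
The odd moments of $\bzeta$ vanish, and
\begin{equation}
\label{eq:moments}
\E\bzeta\bzeta^T=\bI,\qquad\E(\bzeta^T\bDelta\bzeta)^2=\frac{2k}{k+2}\|\bDelta\|^2\quad\text{for }\bDelta\in\mathcal L_0.
\end{equation}
With $g'=\rho_1'(r)/(2r)$ and $r^2g''=(\rho_1''(r)-\rho_1'(r)/r)/4$, we find
\[
\E F''=\|\dot\bx\|^2\,\E\Big[2g'+\frac{4r^2g''}k\Big]+\|\dot\bDelta\|^2\,\E\Big[r^2g'+\frac{2r^4g''}{k+2}\Big]
=\alpha_1\|\dot\bx\|^2+\frac{\gamma_1}2\|\dot\bDelta\|^2.
\]
For a unit direction, Lemma~\ref{lem:derivatives}(i) and~\eqref{eq:sphere} give $\|F_i''\|_{\psi_1}\leq C(1+\|\bx_i(\dot\bb)\|^2)$.
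These bounds have maximum at most $Cnh$ and sum of squares at most $Cn^2h$.
By Bernstein's inequality and a $1/4$-net, the quadratic form is within $C(\delta+\delta^2)$ of its expectation in operator norm,
except with probability $Ce^{-t}$.
Combining this with~\eqref{eq:modulus}, and integrating along the segment from $(\mathbf 0,1)$ to $(\bxi_{1,n},s)$, we get
\[
\mathbf 0=\Psi_{\rho_1}(\mathbf 0,1)+\big(\alpha_1\bb_n,\tfrac12\gamma_1\bDelta_n\big)+O(\eps\varpi(\delta)).
\]
By~\eqref{eq:score}, $\Psi_{\rho_1}(\mathbf 0,1)=-(\alpha_1\bar\bb,\frac12\gamma_1\bar\bDelta)$.
Since $\alpha_1,\gamma_1\geq c$, the first bound follows.

For the scale, $H_0(\bxi_{0,n},s)=b_0$ and~\eqref{eq:scale} give
\begin{equation}
\label{eq:scale2}
\{\gamma_0+O(\eps)\}(s-1)=S_n+G_{\rho_0}(\bxi_{0,n},s)/k.
\end{equation}
The last term is $O(\eps^2/k)$ by~\eqref{eq:upper}.
Since $s^2-1=(2+O(\eps))(s-1)$ and $\bar\nu=2S_n/\gamma_0$, the second bound follows from~\eqref{eq:nu}.
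\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:normal}(ii)]
Take $t=1+\log(1/h)$, so that $p_h\leq p+t\leq2p_h$. We may assume that $\delta\leq c$, since otherwise the bound is trivial.
Let $\bN=\bSigma^{-1/2}\bV(\bQ^{-1}\ba_2)\bSigma^{-1/2}$, with $\bV$ extended linearly to $\R^l$.
Then $\ba_2^T\btheta=\tr(\bN\bSigma^{-1/2}\bV(\btheta)\bSigma^{-1/2})$ for all $\btheta$.
Put $a_0=\tr\bN=\ba_2^T\btheta^*$ and $\bN_0=\bN-a_0\bI/k\in\mathcal L_0$.
Then $\|\bN_0\|^2=\ba_2^T\bQ^{-1}\ba_2-a_0^2/k$, and the contrast in the theorem equals
\[
\Lambda_n=\ba_1^T\bb_n+\nu_n\tr(\bN_0\bDelta_n)+a_0(\nu_n-1).
\]
We compare it with $\bar\Lambda=\ba_1^T\bar\bb+\tr(\bN_0\bar\bDelta)+a_0\bar\nu$.
The three terms of $\bar\Lambda$ are centered and uncorrelated, because $\bzeta$ is symmetric and independent of $r$.
By~\eqref{eq:moments},
\[
v^2:=n\operatorname{Var}\bar\Lambda=\lambda\,\ba_1^T\bM^{-1}\ba_1+2\sigma_1\|\bN_0\|^2+\sigma_3a_0^2=\ba^T\bm\Omega\ba.
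\]
By Lemma~\ref{lem:constants}, each of $\|\bM^{-1}\ba_1\|_M$, $\|\bN_0\|$, $|a_0|\tau$ and $|a_0|/k$ is at most $Cv$.

The variable $\sqrt n\bar\Lambda/v$ is a sum of $n$ independent terms.
By~\eqref{eq:sphere}, the sum of their absolute third moments is at most
\[
\frac C{n^{3/2}v^3}\sum_i\Big(\|\bx_i(\bM^{-1}\ba_1)\|^3+\|\bN_0\|^3+|a_0|^3\tau^3\mu_3\Big)
\leq C\Big(\sqrt h+\frac{\mu_3}{\sqrt n}1_{\{a_0\neq0\}}\Big).
\]
By the Berry--Esseen theorem, the distribution function of $\sqrt n\bar\Lambda/v$ is uniformly within this order of $\Phi$.
By part (i) and Theorem~\ref{th:rate}, except with probability $Ch$,
\[
\frac{\sqrt n}v|\Lambda_n-\bar\Lambda|\leq C\sqrt{p+t}\,\varpi(\delta)+C\eps\frac{\sqrt n|S_n|}\tau1_{\{a_0\neq0\}}.
\]
If $a_0\neq0$, we apply the Berry--Esseen theorem once more.
It shows that $\sqrt n|S_n|/\tau\leq\sqrt{2t}$, except with probability $C(h+\mu_3/\sqrt n)$.
In that case the second term is at most a constant times the first.
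The result follows because $\Phi$ is Lipschitz and $\sqrt h\leq\delta\leq C\varpi(\delta)\leq C\varpi(\sqrt{hp_h})$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Here $\mathcal L_0=\{\mathbf 0\}$, $h=1/n$, $p=k+1$ and $\theta_{1,n}=s^2$.
The radius $R$ is non-random, and by~\eqref{eq:normalization} it tends to $\rho_0^{-1}(b_0)\in(0,c_0)$.
So the conditions of Theorem~\ref{th:normal} hold with a fixed $\eta$ for large $n$.
By~\eqref{eq:logLip}, $|\rho_0(r)-\rho_0(R)|\leq CZ/k$ with $Z$ standard exponential.
Together with Lemma~\ref{lem:constants}, this gives $c/k\leq\tau\leq C/k$ and $\mu_3\leq C$.

Take $t=k$, so that $\eps^2\leq3k/n\to0$, and work on the event of Lemma~\ref{lem:global}.
The S-estimator minimizes $G_{\rho_0}(\cdot,s)$, because otherwise a smaller scale would be feasible.
By Lemma~\ref{lem:derivatives}(ii), this function has a Lipschitz gradient on $\{\|\bxi\|\leq1/2\}$.
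A gradient step from $\mathbf 0$ therefore shows that
\[
G_{\rho_0}(\bxi_{0,n},s)\leq-c\|\Psi_{\rho_0}(\mathbf 0,s)\|^2.
\]
The proof of~\eqref{eq:modulus} applies equally to $\rho_0$.
With Lemma~\ref{lem:event}(c), it gives $\Psi_{\rho_0}(\mathbf 0,s)=\Psi_{\rho_0}(\mathbf 0,1)+O(\eps^2)$. By~\eqref{eq:score},
\[
\|\Psi_{\rho_0}(\mathbf 0,1)\|^2=\Big\|\frac1n\sum_i\rho_0'(r_i)\bzeta_i\Big\|^2=\frac kn\big(\E\rho_0'(r)^2+o_P(1)\big),
\]
because the sum of the off-diagonal terms has mean zero and variance $O(k/n^2)$.
Thus $G_{\rho_0}(\bxi_{0,n},s)/k\leq-c/n$ with probability tending to one.
On this event, \eqref{eq:scale2} shows that $s\leq1$ whenever $S_n\leq c/n$.
Since $1/(\tau\sqrt n)\geq ca$, the Berry--Esseen theorem gives $\liminf_n\Pr(s\leq1)\geq\Phi(ca)>1/2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:fixed}]
As $m$ is strictly decreasing, $R$ gives positive mass to every open interval in $(0,\infty)$.
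The sets $\{\rho_j'>0\}$ are open and dense in $(0,c_0)$, so they have an interval in common.
Hence $(\mathrm E_\eta)$ holds for small $\eta$, and so does $(\mathrm{V2}_\eta)$.

For each Euclidean unit vector $\bb$ there is $a>0$ such that, with probability greater than $b_0+a$,
we have $\|\bSigma^{-1/2}\bX\bb\|\geq2a$ and $\bSigma^{-1/2}\bX$ has operator norm at most $1/a$.
On this event $\|\bSigma^{-1/2}\bX\bb'\|\geq a$ for all $\bb'$ with $\|\bb'-\bb\|\leq a^2$.
Cover the unit sphere by finitely many such balls and apply the strong law of large numbers.
It follows that, almost surely, $\bM$ converges to the non-singular matrix $\E[\bX^T\bSigma^{-1}\bX]$,
and $(\mathrm X_\eta)$ holds eventually with a fixed $\eta$.
Also $h\to0$ almost surely, because $\max_{i\leq n}\|\bX_i\|^2/n\to0$.

Now condition on the design and apply Theorem~\ref{th:normal}(i), letting first $n\to\infty$ and then $t\to\infty$.
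For a $\sqrt n$-consistent initial estimator, $\Pr(\|\bxi_{0,n}\|>\eps)$ vanishes in the same iterated limit.
Hence $(\bb_n,\bDelta_n,\nu_n-1)=(\bar\bb,\bar\bDelta,\bar\nu)+o_P(n^{-1/2})$.
The normal approximation of $\bar\Lambda$ in the proof of Theorem~\ref{th:normal}(ii) and the Cram\'er--Wold device complete the proof.
\end{proof}

\subsection{Proofs for Section~\ref{sec:application}}

\begin{proof}[Proof of Corollary~\ref{cor:mixture}]
In distribution, $r=a_kw\chi_k/\sqrt k$ and $R=a_kw\chi_{k+2}/\sqrt k$.
The non-decreasing functions $a\mapsto\E\rho_0(aw\chi_k/\sqrt k)$ converge to $a\mapsto\E\rho_0(aw)$,
which is continuous, and strictly increasing where it is less than one.
Hence $a_k\to a_\infty$, where $\E\rho_0(a_\infty w)=b_0$, and both $r$ and $R$ converge in distribution to $a_\infty w$.
Now $\Pr(0<a_\infty w<c_0)\geq1-b_0$, and both $\rho_j'$ are positive on $(0,c_0)$.
By the portmanteau theorem, $(\mathrm E_\eta)$ holds with a fixed $\eta$ for all large $k$.
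For each of the remaining values of $k$ it holds with some $\eta$, because $R$ has a positive density.

If $w$ is not constant, then $\tau^2\to\operatorname{Var}\rho_0(a_\infty w)>0$, so $\mu_3$ is bounded.
Otherwise we may take $w=1$.
Then $\chi_k-\sqrt k$ converges to $N(0,1/2)$, together with all its moments.
As $\rho_0$ is Lipschitz and continuously differentiable, $\sqrt k(\rho_0(r)-b_0)$ converges with all its moments
to a centered normal variable with variance $a_\infty^2\rho_0'(a_\infty)^2/2>0$. Again $\mu_3$ is bounded, and (i) follows.

For $w=1$ we also have $\alpha_1\to\rho_1'(a_\infty)/a_\infty$ and $\gamma_j\to a_\infty\rho_j'(a_\infty)$ for $j=0,1$.
Therefore $\lambda/a_k^2\to1$, $\sigma_1\to1$ and $k\sigma_3\to2$.
The matrix $\mathcal I^{-1}$ is block diagonal with blocks $a_k^2\bM^{-1}$ and $2\bQ^{-1}$.
In the notation of the proof of Theorem~\ref{th:normal}(ii),
\[
\ba^T\mathcal I^{-1}\ba=a_k^2\,\ba_1^T\bM^{-1}\ba_1+2\|\bN_0\|^2+\frac2ka_0^2.
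\]
Comparing these three non-negative terms with those of $v^2$ proves (ii).
\end{proof}

\end{document}
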